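# The Minimum Distortion of a Gaussian Source over Slow Fading at High SNR under Slight Bandwidth Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over one block of a slowly fading channel, with $b>1$ channel uses per source symbol and no channel state information at the transmitter (CSIT). We determine how far layered broadcast coding can be improved by arbitrary codes as $b$ decreases to one and the SNR $P$ grows.

Under Rayleigh fading, the high-SNR expected distortion is $4b/((b-1)^2P)$ for layered coding and $1/((b-1)P)$ with CSIT. We show that the best code exceeds the CSIT value by the factor $1+(1+o(1))\sqrt{b-1}$ as $b\downarrow1$. We also find the leading term of the excess when $b\downarrow1$ and $P\to\infty$ at arbitrary relative rates.

If one code must serve every SNR in $[0,e^\Lambda-1]$, where $\Lambda\to\infty$ and $(b-1)^2\Lambda$ stays bounded, its least worst-case ratio $G^*$ to the Shannon limit satisfies $G^*-1-\ln G^*\sim(b-1)^2\Lambda/4$.

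The lower bounds hold at every blocklength and do not follow from the Tian–Diggavi–Shamai outer bound. They are attained by correlating the source and channel codewords within each layer.

## I. Introduction

When a source must be reconstructed within one fading block and the transmitter does not know the gain, a single code has to serve a continuum of SNRs. Ng, Gündüz, Goldsmith and Erkip [1] optimize a natural architecture for this task, in which a successive refinement code is concatenated with a superposition code. They compare it with the distortion attainable under CSIT. That comparison leaves open how much of the gap is caused by the missing CSIT and how much by the architecture.

The gap is widest near matched bandwidth. Under Rayleigh fading, let $c(b)$ denote the high-SNR limit of $P\,\mathrm E[D]$. Then

$$c_{\rm layered}(b)=\frac{4b}{(b-1)^2},\qquad c_{\rm CSIT}(b)=\frac1{b-1},$$

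and the ratio diverges as $b\downarrow1$. We prove that the optimum over all codes is

$$c_{\rm opt}(b)=\frac1{b-1}+\frac{1+o(1)}{\sqrt{b-1}},\qquad b\downarrow1. \tag{1}$$

Thus almost all of the gap can be removed, and the part that remains obeys a square-root law.

The layered architecture is also optimized in [2], and it attains the best distortion exponent on this channel [3]. Uncoded transmission is optimal at $b=1$ [4]. Hybrid schemes for $b\ne1$ are given in [5], [6], and [5] conjectures that no code is then optimal at two SNRs. Distortion requirements over a continuum of noise levels are studied under an energy constraint in [8], [9].

The closest earlier converses are the two-receiver bound of Reznic, Feder and Zamir [6] and its extension to many receivers by Tian, Diggavi and Shamai [7]. Section VII shows that the bound of [7] cannot give a second term larger than $O(\ln\frac1{b-1})$ in (1). From these works we borrow a noisy copy of the source as an auxiliary variable. We use it to expose a local linear relation between the source and the channel input, and then show that this relation can change only slowly with the SNR. The tools are the derivative identities of [15], [16]. Tracking a posterior covariance under Gaussian observations is also the basis of stochastic localization [17].

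Channel codewords correlated with the source appear in [10], [11]. General hybrid coding theorems are given in [12] and, for broadcast, in [13]. Our scheme belongs to this family; the contribution is the choice of covariances that meets the converse.

Section II fixes the model, and Section III describes the scheme. Section IV proves the main inequality. Section V identifies the limiting distortion profiles, and Section VI applies them to Rayleigh fading. Section VII compares the results with earlier bounds, and Section VIII concludes.

## II. System Model

We use the model of [1] in real coordinates. The source block is $S\sim\mathcal N(0,I_n)$. A code is a possibly randomized map from $S$ to $X\in\mathbb R^d$ with $\mathrm E|X|^2\le d$. The bandwidth ratio is $b=d/n=1+\varepsilon>1$, and infima over codes include all blocklengths.

The receiver knows the realized SNR $g=\gamma P$, where $\gamma$ is the channel power gain, and observes

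$$Y_g=gX+Z_g,\qquad Z_g\sim\mathcal N(0,gI_d).$$

We take $(Z_g)$ to be a Brownian motion independent of $(S,X)$. The distortion is $D(g)=n^{-1}\mathrm E|S-\mathrm E[S|Y_g]|^2$. The power constraint applies to each fading block, so the best distortion with CSIT is the Shannon limit $(1+g)^{-b}$.

Throughout, $t=\ln(1+g)$. Define the gap and the information loss of a code by

$$G(t)=e^{bt}D(g),\qquad H(t)=bt-\tfrac2nI(X;Y_g).$$

The I-MMSE identity [15] states that $\frac{d}{dg}I(X;Y_g)=\frac12\mathrm E|X-\mathrm E[X|Y_g]|^2$. Linear estimation bounds this mean squared error by $d/(1+g)$. Together with the rate-distortion bound, this gives

$$H(0)=0,\qquad H'\ge0,\qquad G\ge e^{H}\ge1. \tag{2}$$

On a range of $t$ of length $\Lambda$, the natural scale of $G-1$ will be

$$\theta=\varepsilon\sqrt\Lambda .$$

Limits are taken along sequences, whose index is usually suppressed.

## III. Broadcast Coding with Correlated Layers

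In [1], the channel codeword of a layer is drawn independently of its source codeword, so layers that cannot be decoded are only noise. We correlate the two codewords over the first $n$ channel uses. The undecoded layers then give an analog observation of the undecoded part of the source.

Let

$$\Sigma(g)=\begin{pmatrix}\tau&c\\c&T\end{pmatrix}$$

be the covariance of the parts of a source symbol and a channel symbol that remain undecoded at SNR $g$. Let $\tilde T(g)$ be the undecoded power in the other $\varepsilon n$ channel uses.

**Proposition 1.** *Let $\Sigma\succeq0$ and $\tilde T\ge0$ be continuous and piecewise $C^1$ on $[g_0,g_1]\subset[0,\infty)$. Suppose that $\Sigma'\preceq0$, $\tilde T$ is strictly decreasing, $\tau>0$, $T(g_0)=\tilde T(g_0)=1$, and*

$$\ln\frac{\tau(g_0)}{\tau(g)}\le R(g):=\int_{g_0}^g\Big(\frac{x|T'|}{1+xT}+\varepsilon\frac{x|\tilde T'|}{1+x\tilde T}\Big)dx \tag{3}$$

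*on this interval. Extend $\Sigma$ by constants outside it. Then a sequence of codes satisfies $D\le D^\circ+o(1)$, uniformly on bounded sets of $g$, where*

$$D^\circ(g)=\frac1{\tau(g_0)}\Big(\tau-\frac{gc^2}{1+gT}\Big).$$

The proof is in the Appendix. Since $D\le1$, the expected distortion $\mathrm E[D^\circ(\gamma P)]$ is achievable under any fading law.

**Corollary 1.** *Let $b>1$ and $0<\kappa<\varepsilon$. Put $m=b/(1+\kappa)$ and $\rho=2\sqrt m/(1+m)$. Under unit-mean Rayleigh fading, for every $P$, the least expected distortion over all codes satisfies*

$$P\,\mathrm E[D]_{\rm opt}\le\frac{1-\rho^2}{\kappa}+\rho^2\ln\Big(1+\frac1\kappa\Big)+\frac{1+\kappa-\rho^2}{\kappa(\varepsilon-\kappa)}. \tag{4}$$

*Proof.* For $g\ge g_0=1/\kappa$ take $T=\tilde T=1/(\kappa g)$, $\tau=T^m$ and $c=\rho T^{(m+1)/2}$, and let $g_1\to\infty$. The matrix $d\Sigma/dT$ is positive semidefinite of rank one, and (3) holds with equality. We obtain

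$$D^\circ(g)=\begin{cases}1-\rho^2g/(1+g),&g\le g_0,\\ (\kappa g)^{-m}\big(1-\rho^2/(1+\kappa)\big),&g\ge g_0.\end{cases}$$

The Rayleigh density of $g$ is at most $1/P$, and $\int_0^\infty D^\circ dg$ is the right side of (4). ∎

For $b=2$, the choice $\kappa=0.4$ gives $3.09/P$, against the high-SNR value $8/P$ for layered coding. As $\varepsilon\to0$, take $\kappa=\varepsilon^{3/2}/2$. Since $1-\rho^2\le\varepsilon^2/4$,

$$\int_0^\infty D^\circ dg\le\frac1\varepsilon+\frac1{\sqrt\varepsilon}+O\Big(\ln\frac1\varepsilon\Big). \tag{5}$$

## IV. Lower Bound for Arbitrary Codes

The gap $G$ has two factors. The factor $e^H$ arises when the channel input does not achieve capacity. The factor $Ge^{-H}$ arises when the received information is not fully converted into fidelity. Over a long SNR range they cannot both be close to one.

**Proposition 2.** *Consider a sequence of codes and of intervals $\mathcal I=[t_0,t_0+\Lambda]\subset[0,\infty)$, with $\Lambda\to\infty$ and $\theta$ bounded. Put*

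$$F(t)=G(t)e^{-H(t_0)}-1,\qquad F_{\mathcal I}=\frac1\Lambda\int_{\mathcal I}F\,dt,\qquad H_{\mathcal I}=H(t_0+\Lambda)-H(t_0).$$

*If $F_{\mathcal I}=O(\theta)$ and $H_{\mathcal I}=O(\theta)$, then*

$$F_{\mathcal I}\,H_{\mathcal I}\ge(1-o(1))\,\frac{\theta^2}4 .$$

The proof occupies this section. Note that $F\ge0$ on $\mathcal I$ by (2), and that $\varepsilon=o(\theta)$.

### A. Posterior Covariance Relations

Give the receiver the additional observation $U_s=sS+Z'_s$, where $Z'$ is an independent Brownian motion. Write

$$\Phi(g,s)=\mathrm{Cov}\big((S,X)\mid Y_g,U_s\big)=\begin{pmatrix}C&B\\B^T&V\end{pmatrix}.$$

For $g>0$ this random matrix has moments of all orders, because $S$ and $gX-Y_g$ are Gaussian.

By [16, Theorem 2], if an arbitrary random vector is observed in Gaussian noise with precision matrix $M$, its posterior covariance satisfies $d\,\mathrm E\Phi=-\mathrm E[\Phi\,(dM)\,\Phi]$. Here $M=\mathrm{diag}(sI_n,gI_d)$, so

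$$\begin{aligned}
\partial_g\mathrm EC&=-\mathrm EBB^T,&\partial_g\mathrm EB&=-\mathrm EBV,&\partial_g\mathrm EV&=-\mathrm EV^2,\\
\partial_s\mathrm EC&=-\mathrm EC^2,&\partial_s\mathrm EV&=-\mathrm EB^TB.
\end{aligned}\tag{6}$$

For a random matrix $M$, write $\mathrm{Tr}\,M=n^{-1}\mathrm E\,\mathrm{tr}\,M$ and $\|M\|^2=\mathrm{Tr}\,M^TM$. In particular, $\mathrm{Tr}\,I_d=b$.

Let $D_0(t)=e^{H(t_0)-bt}$. For $t\in\mathcal I$ and $\ell\in[0,1]$, set $s=\ell/D_0(t)$ and $k=1+\ell$, and normalize:

$$\hat C=\frac{k}{D_0}C,\qquad \hat V=ke^tV,\qquad \hat B=k\sqrt{\frac{e^t}{D_0}}\,B.$$

Define five functions of $(t,\ell)$:

$$\alpha=\mathrm{Tr}(\hat C-I),\quad \nu=\mathrm{Tr}(I-\hat V),\quad \beta=\|\hat B\|^2,\quad \chi=\|\hat C-I\|^2,\quad \eta=\|I-\hat V\|^2 .$$

Then $\alpha(t,0)=F(t)$ and $\nu(t,0)=H'(t)$. Also $\|\hat C\|^2=1+2\alpha+\chi$ and $\|\hat V\|^2=b-2\nu+\eta$.

At fixed $\ell$ we have $dg/dt=e^t$ and $ds/dt=bs$. Substitution in (6) gives

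$$\partial_\ell(k\alpha)=-\chi,\qquad \partial_\ell(\nu/k)=(\beta-b)/k^2, \tag{7}$$

$$\beta=b+b(1-\ell)\alpha-b\ell\chi-k\,\partial_t\alpha, \tag{8}$$

$$\eta=(1-\ell)\nu+b\ell(1-\beta)+k\,\partial_t\nu. \tag{9}$$

The first identity implies $\alpha\le F$. The I-MMSE identity then yields

$$\tfrac2nI(S;U_s|Y_g)=\int_0^\ell\frac{1+\alpha(t,\ell')}{1+\ell'}\,d\ell'\le\ln k+\ell F.$$

Since the Gaussian law maximizes entropy for a given covariance, $n^{-1}\mathrm E\ln\det C\ge-\frac2nI(S;Y_g,U_s)$. By (2), $\frac2nI(S;Y_g)\le-\ln D_0$. Therefore

$$F\ge\alpha\ge n^{-1}\mathrm E\ln\det\hat C\ge-\ell F. \tag{10}$$

It follows from (7) that $\int_0^1\chi\,d\ell\le3F$. If $\chi_{\mathcal I}(\ell)$ denotes the mean of $\chi$ over $\mathcal I$, then

$$\int_0^1\chi_{\mathcal I}(\ell)\,d\ell=O(\theta). \tag{11}$$

### B. Averaging over the SNR Range

Fix a small $\delta>0$ and a smooth probability density $p\le1+\delta$ with compact support in $(0,1)$. For $0\le r\le\Lambda^{3/4}$, let $\langle\cdot\rangle$ denote the average over $t$ with density

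$$p_r(t)=\Lambda^{-1}p\big((t-t_0-r)/\Lambda\big).$$

For large $\Lambda$ its support lies in the interior of $\mathcal I$. Thus $\langle F\rangle\le(1+\delta)F_{\mathcal I}$ and $0\le\langle H'\rangle\le(1+\delta)H_{\mathcal I}/\Lambda$. The constants in $O(\cdot)$ below may depend on $\delta$ and $p$, but not on $r$ or $\ell$.

Average (8), integrate by parts in $t$, and use $|\alpha|\le F$:

$$\langle\beta\rangle=b+b(1-\ell)\langle\alpha\rangle-b\ell\langle\chi\rangle+O(\theta/\Lambda). \tag{12}$$

Integrating the second identity in (7), and using (11) and (12), gives

$$\langle\nu\rangle=k\langle H'\rangle+O(\ell\theta). \tag{13}$$

The same calculation with the weight $-p_r'$ in place of $p_r$ gains a factor $1/\Lambda$, so $\langle\partial_t\nu\rangle=O(\theta/\Lambda^2+\ell\theta/\Lambda)$. Hence (9) gives

$$\langle\eta\rangle\le\langle H'\rangle+O\big(\theta/\Lambda^2+\ell\theta+\ell^2\chi_{\mathcal I}(\ell)\big). \tag{14}$$

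### C. Local Linear Structure

By (11), some $\ell_0\in[\Lambda^{-1},\Lambda^{-1/2}]$ satisfies $\ell_0\chi_{\mathcal I}(\ell_0)=O(\theta/\ln\Lambda)$. In this subsection $r=0$ and $\ell=\ell_0$. Equations (12)–(14) imply

$$\langle\eta\rangle+|\langle\nu\rangle|=O(\ell_0\theta),\qquad \langle\chi\rangle\langle\eta\rangle=o(\theta^2),\qquad 1+\langle\alpha\rangle-\langle\beta\rangle=o(\theta). \tag{15}$$

The normalized covariance matrix is positive semidefinite. Hence $\Gamma=\hat B\hat V^{+}\hat B^T$ satisfies $0\preceq\Gamma\preceq\hat C$, where $\hat V^+$ is the pseudoinverse. Since $d\ge n$, polar decomposition gives

$$\hat B=\Gamma^{1/2}Q\hat V^{1/2},\qquad QQ^T=I_n .$$

The $n\times d$ matrix $Q=Q_t$ can be chosen as a measurable function of $t$ and $(Y_g,U_s)$.

Put $\Pi=Q^T\Gamma Q$ and $\sigma=\mathrm{Tr}(\hat C-\Gamma)\ge0$. The quantity $\sigma$ is the normalized error left after regressing $S$ linearly on $X$ under the posterior.

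We have $\beta=\mathrm{Tr}\,\Pi\hat V$, $\mathrm{Tr}\,\Pi=1+\alpha-\sigma$ and $\|\Pi\|\le\|\hat C\|$. Therefore

$$\sigma=1+\alpha-\beta-\nu-\mathrm{Tr}\big[(\Pi-I)(I-\hat V)\big],\qquad \|\Pi-I\|^2\le\chi+2\sigma+\varepsilon .$$

By (15) and the Cauchy–Schwarz inequality, $\langle\sigma\rangle\le o(\theta)+\sqrt{2\langle\sigma\rangle\langle\eta\rangle}$. Consequently

$$\langle\sigma\rangle=o(\theta),\qquad \big\langle\|\Pi-I\|^2\big\rangle\langle\eta\rangle=o(\theta^2). \tag{16}$$

Next expand

$$\mathrm{Tr}\,Q^T\hat B=\mathrm{Tr}\,\Pi^{1/2}\hat V^{1/2}
=\mathrm{Tr}\,\Gamma^{1/2}+\mathrm{Tr}(\hat V^{1/2}-I)+\mathrm{Tr}\big[(\Pi^{1/2}-I)(\hat V^{1/2}-I)\big].$$

For $x\ge0$ we have $|\sqrt x-1|\le|x-1|$ and $\sqrt x-1=\frac12(x-1)-\frac12(\sqrt x-1)^2$. The second term is therefore at least $-(\nu+\eta)/2$, and the third has average $o(\theta)$ by (16).

For the first term, use

$$\sqrt x\ge1+\tfrac12\ln a-3(a-x),\qquad 0\le x\le a.$$

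If $a\le e^{-2}$, the right side is nonpositive. Otherwise the inequality follows from $\sqrt x\ge\sqrt a-(a-x)/\sqrt a$ and $\sqrt a\ge1+\frac12\ln a$.

Apply it to the ordered eigenvalues of $\Gamma\preceq\hat C$. With (10), this gives $\mathrm{Tr}\,\Gamma^{1/2}\ge1-\ell_0F/2-3\sigma$. We have proved

$$\big\langle\mathrm{Tr}\,Q^T\hat B\big\rangle\ge1-o(\theta). \tag{17}$$

### D. Growth of the Correlation

Now increase the channel SNR while holding $U_s$ and $Q_t$ fixed. Advancing $t$ by $r$ changes $\ell$ to $\ell_0e^{-br}$. Define

$$y(r)=\int p_0(t)\,\mathrm{Tr}\big[Q_t^T\hat B(t+r,\ell_0e^{-br})\big]\,dt .$$

From here on, averages use $p_r$ and $\ell=\ell_0e^{-br}$. By (12),

$$0\le\big\langle\|Q^T\hat B-I\|^2\big\rangle=\langle\beta\rangle+b-2y,\qquad\text{so}\qquad y\le1+O(\theta). \tag{18}$$

Conditionally on the observations that determine $Q_t$, the later increments of $Y$ form a fresh Gaussian observation. The identity for $B$ in (6) therefore holds under this conditioning. Differentiation gives

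$$ky'=\tfrac\varepsilon2(1-\ell)y+\big\langle\mathrm{Tr}[Q^T\hat B(I-\hat V)]\big\rangle .$$

Write $Q^T\hat B=I+(Q^T\hat B-I)$ and apply the Cauchy–Schwarz inequality:

$$ky'\ge\tfrac\varepsilon2(1-\ell)y+\langle\nu\rangle-\sqrt{(\langle\beta\rangle+b-2y)\langle\eta\rangle}. \tag{19}$$

Suppose the proposition fails. Then along a subsequence $\sqrt{F_{\mathcal I}H_{\mathcal I}}\le(\frac12-2\zeta)\theta$ for some $\zeta>0$. For large $\Lambda$, whenever $y\ge1-\delta\theta$, equations (12) and (14) give

$$\langle\beta\rangle+b-2y\le F_{\mathcal I}+c_1\delta\theta,\qquad
\langle\eta\rangle\le\frac{H_{\mathcal I}+c_1\delta\theta}\Lambda+O\big(\ell\theta+\ell^2\chi_{\mathcal I}(\ell)\big),$$

where $c_1$ does not depend on $\delta$. Choose $\delta$ small in terms of $\zeta$. Since $\varepsilon=\theta/\sqrt\Lambda$, equations (13) and (19) imply that, while $y\ge1-\delta\theta$,

$$y'\ge\frac{\zeta\theta}{2\sqrt\Lambda}-O\Big(\theta\sqrt\ell+\ell\sqrt{\theta\chi_{\mathcal I}(\ell)}\Big).$$

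We have $|dr|=d\ell/(b\ell)$. By (11) and the Cauchy–Schwarz inequality, the error term has total integral $O(\theta\sqrt{\ell_0})=o(\theta)$. With (17), this gives

$$y(r)\ge1-o(\theta)+\frac{\zeta\theta r}{2\sqrt\Lambda}$$

up to the first time that $y$ reaches $1-\delta\theta$. That time therefore never occurs. At $r=\Lambda^{3/4}$ we obtain $(y-1)/\theta\to\infty$, which contradicts (18). This proves Proposition 2. ∎

## V. Limiting Distortion Profiles

Let $\Lambda\to\infty$ and $\theta\to\theta_0\in[0,\infty)$. Rescale the gap of a code as

$$q(u)=\frac{G(\Lambda u)-1}\theta .$$

For a nondecreasing function $h\ge0$, define almost everywhere

$$f_h=\frac{e^{\theta_0h}-1}{\theta_0}+\frac{e^{\theta_0h}}{4h'} .$$

When $\theta_0=0$ this means $f_h=h+1/(4h')$.

**Theorem 1.** *In this limit the following hold.*

*(a) Let $0<u^*\le\infty$. Suppose that a sequence of codes has $q$ bounded in $L^1$ on each compact subinterval of $(0,u^*)$. Then there are a subsequence and a nondecreasing $h\ge0$ such that $\liminf\int wq\ge\int wf_h$ for every continuous $w\ge0$ with compact support in $(0,u^*)$.*

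*(b) If $h\in C^2[0,1]$, $h(0)=0$ and $h'>0$, then there are codes with $q\le f_h+o(1)$ uniformly on $[0,1]$.*

### A. Converse

Let $j$ index the sequence, and put $h_j(u)=H(\Lambda u)/\theta$. By (2), $h_j$ is nondecreasing and $0\le h_j\le q_j$. The $h_j$ are therefore bounded on compact sets. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $h$.

Let $\bar q_j(u)$ be the mean of $q_j$ over $[u,u+\delta]\subset(0,u^*)$. Apply Proposition 2 to $[\Lambda u,\Lambda(u+\delta)]$. Its scale parameter is $\theta\sqrt\delta$, and

$$F_{\mathcal I}=e^{-\theta h_j(u)}\big(1+\theta\bar q_j(u)\big)-1,\qquad H_{\mathcal I}=\theta\big(h_j(u+\delta)-h_j(u)\big).$$

Hence

$$\liminf_j\bar q_j(u)\ge\frac{e^{\theta_0h(u)}-1}{\theta_0}+\frac{\delta\,e^{\theta_0h(u)}}{4\big(h(u+\delta)-h(u)\big)} .$$

Since $w$ is uniformly continuous, $\int w(\bar q_j-q_j)\to0$ as $\delta\to0$, uniformly in $j$. Apply Fatou's lemma first in $j$ and then as $\delta\to0$. A monotone function is differentiable almost everywhere, so (a) follows. ∎

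### B. Achievability

Apply Proposition 1 with $g_0=0$, $g_1=e^\Lambda-1$ and $\tilde T=1/(1+g/\Lambda)$. The extra channel uses contribute $\varepsilon\tilde R$ to (3), where

$$\tilde R(g)=\ln\Big(1+\frac g\Lambda\Big)-\frac{\ln(1+g+g/\Lambda)}{\Lambda+1}.$$

On $[0,g_1]$ we have $0\le\tilde R'\le1/(1+g)$ and $\tilde R\ge t-\ln\Lambda-1$. Also $\tilde R(\Lambda)\to\ln2$.

Put $\lambda(g)=\theta h'(t/\Lambda)/\Lambda$. For $g\le\Lambda$ set $J=A=1$. For $g\ge\Lambda$ define $J$ and $A>0$ by

$$J=1+\int_\Lambda^g\lambda\,dx,\qquad \ln A^2=\int_\Lambda^g\frac{\lambda\,dx}{J+x}-\varepsilon\big(\tilde R(g)-\tilde R(\Lambda)\big).$$

With $e_1=(1,0)^T$ and $a=(A,1)^T$, define

$$v(g)=\int_g^{g_1}\frac{(A')^2}\lambda\,dx,\qquad \Sigma=v\,e_1e_1^T+\frac{aa^T}J .$$

The matrix $\Sigma$ is constant for $g\le\Lambda$. For $g>\Lambda$,

$$-\Sigma'=\frac1\lambda\Big(A'e_1-\frac\lambda Ja\Big)\Big(A'e_1-\frac\lambda Ja\Big)^T\succeq0 .$$

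For large $\Lambda$ we have $\lambda\le\varepsilon$, so $|A'|/A\le\varepsilon/(2(1+g))$. The logarithmic derivative of $A^2/\lambda$ with respect to $t$ is $O(\varepsilon+1/\Lambda)$. Consequently, uniformly on $[0,g_1]$,

$$(1+g)\,v(g)\le(1+o(1))\frac{\varepsilon^2A^2}{4\lambda}=(1+o(1))\frac{\theta A^2}{4h'(t/\Lambda)} . \tag{20}$$

In particular, $v(0)=v(\Lambda)=O(\theta/\Lambda)=o(\varepsilon)$.

Condition (3) is immediate for $g\le\Lambda$. For $g\ge\Lambda$, direct integration gives $R(g)=\ln(J/A^2)+\varepsilon\tilde R(\Lambda)$. Hence, for large $\Lambda$,

$$\ln\frac{\tau(0)}{\tau(g)}\le v(0)+\ln\frac J{A^2}\le R(g).$$

The resulting distortion satisfies $D^\circ\le v+A^2/(1+g)$. The definition of $A$ and the bounds on $\tilde R$ give

$$\ln(e^{\varepsilon t}A^2)\le\theta h(t/\Lambda)+O(\varepsilon\ln\Lambda),$$

and $\varepsilon\ln\Lambda=o(\theta)$. By (20), the gap $G^\circ=e^{bt}D^\circ$ satisfies

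$$G^\circ(\Lambda u)\le e^{\theta h(u)}\Big(1+\frac\theta{4h'(u)}\Big)+o(\theta),\qquad 0\le u\le1 .$$

This proves (b). ∎

Beyond the design range $v=0$ and $A$ is constant, so the same construction has

$$G^\circ(t)\le e^{O(\theta)+\varepsilon(t-\Lambda)},\qquad t\ge\Lambda. \tag{21}$$

### C. Worst-Case Gap over an SNR Range

Let $G^*$ be the infimum over codes of $\max_{0\le t\le\Lambda}G(t)$.

**Theorem 2.** *If $b>1$, $\Lambda\to\infty$ and $(b-1)^2\Lambda$ stays bounded, then*

$$G^*-1-\ln G^*=(1+o(1))\,\frac{(b-1)^2\Lambda}4 .$$

*Proof.* Pass to a subsequence with $\theta\to\theta_0$. Theorem 1(b) with $h(u)=u$ shows that $(G^*-1)/\theta$ is bounded. We may assume that it converges to some $\xi^*$.

For $\xi\ge0$ put

$$\varphi_\xi(x)=\frac{(1+\theta_0\xi)e^{-\theta_0x}-1}{\theta_0},\qquad \mathcal M(\xi)=\int_0^\infty\max(\varphi_\xi,0)\,dx=\frac{\theta_0\xi-\ln(1+\theta_0\xi)}{\theta_0^2}.$$

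At $\theta_0=0$ these mean $\xi-x$ and $\xi^2/2$. The inequality $f_h\le\xi$ is equivalent to $h'\varphi_\xi(h)\ge1/4$.

Theorem 1(a) gives a monotone $h\ge0$ with $f_h\le\xi^*$ almost everywhere on $(0,1)$. Integration yields $\mathcal M(\xi^*)\ge1/4$.

Conversely, suppose that $\mathcal M(\xi)>1/4$. Then $h'=1/(4\varphi_\xi(h))$, $h(0)=0$, has a smooth increasing solution on $[0,1]$, and Theorem 1(b) gives $\xi^*\le\xi$. Since $\mathcal M$ is continuous and strictly increasing, $\mathcal M(\xi^*)=1/4$. Finally, $(G^*-1-\ln G^*)/\theta^2\to\mathcal M(\xi^*)$. ∎

In particular, when $(b-1)^2\Lambda\to0$, the least relative loss is asymptotic to $(b-1)\sqrt{\Lambda/2}$.

## VI. Rayleigh Fading

Let $\gamma$ be exponential with unit mean. As in [1], the CSIT bound is $\mathrm E[D_{\rm CSIT}]=\mathrm E(1+\gamma P)^{-b}$.

**Theorem 3.** *Let $b\downarrow1$ and $P\to\infty$, at arbitrary relative rates. Then*

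$$\frac{\mathrm E[D]_{\rm opt}}{\mathrm E[D_{\rm CSIT}]}-1=(1+o(1))\,\sqrt{b-1}\;\psi\Big(\sqrt{1-P^{1-b}}\Big),$$

*where*

$$\psi(z)=\frac{z-(1-z^2)\operatorname{artanh}z}{z^2}.$$

*Proof.* Put $\omega(t)=\exp\big(-\varepsilon t-(e^t-1)/P\big)$. For any code,

$$\frac{\mathrm E[D]}{\mathrm E[D_{\rm CSIT}]}-1=\frac{\int_0^\infty(G-1)\,\omega\,dt}{\int_0^\infty\omega\,dt}. \tag{22}$$

It suffices to treat subsequences on which $\varepsilon\ln P\to x\in[0,\infty]$. We choose the scale as follows.

- If $x<\infty$, take $\Lambda=\ln P$, $u^*=1$ and $w(u)=xe^{-xu}/(1-e^{-x})$. For $x=0$, take $w=1$.
- If $x=\infty$, take $\Lambda=1/\varepsilon$, $u^*=\infty$ and $w(u)=e^{-u}$.

In both cases $\theta\to0$. The probability density $\Lambda\omega(\Lambda u)/\int\omega$ is uniformly bounded and converges to $w$ locally uniformly on $(0,u^*)$.

Let $W(u)=\int_u^{u^*}w$. We claim that the infimum of (22) is asymptotic to $\theta\int_0^{u^*}\sqrt{wW}$.

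For the lower bound, we may assume that (22) is $O(\theta)$, so Theorem 1(a) applies. Approximating $w$ from below, we find that every limit point of (22) divided by $\theta$ is at least

$$\int w\Big(h+\frac1{4h'}\Big)\ge\int\Big(Wh'+\frac w{4h'}\Big)\ge\int\sqrt{wW}.$$

The first inequality uses $h(u)\ge\int_0^uh'$.

For the upper bound with $x<\infty$, use the construction of Section V-B with

$$h'=\tfrac12\sqrt{\frac{w}{W+\delta}}.$$

The range $t\le\Lambda$ contributes at most $\theta\int\sqrt{w(W+\delta)}+o(\theta)$ to (22). By (21) and the bound $\omega(t)\le\exp(1-e^{t-\Lambda})$, the remaining range contributes $O(\theta/\Lambda)$. Let $\delta\downarrow0$.

For $x=\infty$, use the profile in (5). It is achievable, so $G^\circ\ge1$. Thus

$$\int(G^\circ-1)\,\omega\,dt\le\int(G^\circ-1)e^{-\varepsilon t}dt=\int D^\circ dg-\frac1\varepsilon\le\frac{1+o(1)}{\sqrt\varepsilon}.$$

Here $\int\omega\sim1/\varepsilon$, $\theta=\sqrt\varepsilon$ and $\int\sqrt{wW}=1$. This proves the claim.

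It remains to evaluate the integral. For $0<x<\infty$, put $z=\sqrt{1-e^{-x}}$. The substitution $a=e^{-xu}$ gives

$$\int_0^1\sqrt{wW}\,du=\frac1{z^2\sqrt x}\int_{e^{-x}}^1\sqrt{1-\frac{e^{-x}}a}\,da=\frac{\psi(z)}{\sqrt x}.$$

Since $\theta=\sqrt\varepsilon\sqrt{\varepsilon\ln P}$, this is the stated formula. For $x=0$ the integral is $2/3$, which agrees with $\psi(z)\sim2z/3$ as $z\to0$. For $x=\infty$ we use $\psi(z)\to1$ as $z\to1$. ∎

The quantity $P\,\mathrm E[D]_{\rm opt}=\inf\int D(g)e^{-g/P}dg$ is nondecreasing in $P$ and bounded by (4). Hence $c_{\rm opt}(b)$ exists, and Theorem 3 gives (1). At the other extreme, where $(b-1)\ln P\to0$, the relative excess is asymptotic to $\frac23(b-1)\sqrt{\ln P}$.

## VII. Comparison with Earlier Bounds

### A. Layered Broadcast Coding

Written as an integral, the power constraint of [1, Section V-D] is

$$\int_0^\infty\big(D(g)^{-1/b}-1\big)\,g^{-2}\,dg\le1. \tag{23}$$

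Minimize $\int D\,dg$ subject to (23) and $D\le1$. Pointwise minimization of the Lagrangian gives

$$D(g)=\min\big\{1,(g_*/g)^{2b/(b+1)}\big\},\qquad g_*=\frac2{b-1},$$

with value $4b/(b-1)^2$. With the weight $e^{-g/P}$ included, the pointwise minima increase to the same limit as $P\to\infty$. This proves the formula for $c_{\rm layered}$ in Section I.

Restricting (23) to $1\le g\le e^\Lambda-1$ shows that the worst-case gap of layered coding is at least $((\Lambda-1)/2)^b$. This diverges in the regime of Theorem 2, where $G^*$ stays bounded.

### B. The Tian–Diggavi–Shamai Bound

Take noise levels $N_i=1/g_i$ with $N_1\ge\dots\ge N_K>N_{K+1}=0$, and parameters $\tau_1\ge\dots\ge\tau_K=0$. Then [7, Theorem 2] states that

$$\sum_{i=1}^K(N_i-N_{i+1})\,a_i^{1/b}\le1+N_1, \tag{24}$$

where

$$a_i=\frac{(1+\tau_i)\pi_i}{D_i+\tau_i},\qquad \pi_i=\prod_{j<i}\frac{D_{j+1}+\tau_j}{D_j+\tau_j}.$$

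We exhibit a profile that satisfies all of these inequalities but is too good to be achieved. Put

$$\frac1{\mu(N)}=1+\frac1{\pi N(1+\ln^2N)},\qquad M(N)=\int_0^N\mu^\varepsilon,\qquad D=\frac M{1+M}.$$

Then $\mu\le1$ is increasing, and $\int_0^\infty(1/\mu-1)\,dN=1$. Write $M_i=M(N_i)$ and $D_{K+1}=0$. Direct calculation gives

$$(M_i-M_{i+1})\,a_i=\frac{\pi_i}{1-D_i}-\frac{\pi_{i+1}}{1-D_{i+1}},$$

and these terms sum to $1+M_1\le1+N_1$.

The weighted arithmetic–geometric mean inequality gives $a_i^{1/b}\le(\mu^\varepsilon a_i+\varepsilon/\mu)/b$. Integrating over each $[N_{i+1},N_i]$ and summing proves (24).

On the other hand, $M\le N\mu^\varepsilon$, so

$$(1+g)D\le\frac{1+g}{1+g\mu^{-\varepsilon}}\le\mu^{\varepsilon g/(1+g)},\qquad\text{and hence}\qquad \ln G(t)=O\big(\varepsilon\ln(2+t)\big).$$

In the regimes of Theorems 2 and 3, the whole family (24) can therefore force a relative excess of at most $O(\varepsilon\ln\Lambda)$. The true excess has order $\varepsilon\sqrt\Lambda$.

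## VIII. Conclusions

For slight bandwidth expansion and a wide SNR range, we found the leading-order cost of not knowing the channel at the transmitter, over all source-channel codes. The cost is governed by a lower bound on the product of two losses, one in mutual information and one in converting that information into fidelity. Layered coding meets the bound once the source and channel codewords of each layer are suitably correlated. Under Rayleigh fading at high SNR, this reduces the ratio to the CSIT distortion from $4b/(b-1)$ to $1+(1+o(1))\sqrt{b-1}$, and no code does better to this order.

The converse is asymptotic and uses $b>1$. For a fixed $b>1$ we have only the upper bound (4), and the exact value of $c_{\rm opt}(b)$ remains open. The corresponding question for $b\uparrow1$ is not addressed here.

## Appendix: Proof of Proposition 1

We use the likelihood encoder and soft covering [14]. Scale the source to variance $\tau(g_0)$, and choose a partition $g_0=x_0<\dots<x_L=g_1$. Subscripts on $\Sigma,\tau,T,\tilde T$ denote values at $x_i$.

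*Codebook.* A codeword of layer $i$ is a triple $(S_i,X_i,\tilde X_i)$. The $n$ coordinate pairs of $(S_i,X_i)$ are iid $\mathcal N(0,\Sigma_{i-1}-\Sigma_i)$. Independently, the $\varepsilon n$ coordinates of $\tilde X_i$ are iid $\mathcal N(0,\tilde T_{i-1}-\tilde T_i)$. Choose rates $R_i$ such that

$$R(x_i)-R(x_{i-1})<2R_i<\ln\frac{1+x_iT_{i-1}}{1+x_iT_i}+\varepsilon\ln\frac{1+x_i\tilde T_{i-1}}{1+x_i\tilde T_i}. \tag{25}$$

This is possible because $x/(1+xT)$ increases with $x$ at fixed $T$, and $\tilde T$ is strictly decreasing. Draw a tree of independent codewords, with $\lceil e^{nR_i}\rceil$ branches at level $i$.

*Encoder.* In an ideal experiment, choose a path uniformly and add its codewords. Then add an independent Gaussian residual with covariances $\Sigma_L$ and $\tilde T_L$. The sum is $(S,X)$.

The actual encoder samples the path and the residual from their ideal conditional law given $S$. The total variation distance between the two experiments thus equals the distance between their laws of $S$.

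To bound it, let $\mathcal L_i$ be the ratio of the density of $S$ given the first $i$ codewords to the source density. Along the chosen path, (3) and (25) give

$$n^{-1}\ln\mathcal L_i\to\tfrac12\ln(\tau_0/\tau_i)<\bar R_i-\delta,\qquad \bar R_i=R_1+\dots+R_i,$$

in probability, for some $\delta>0$.

The density of the ideal source law relative to the true one is the average of $\mathcal L_L$ over all paths. Delete the terms for which some $\mathcal L_i$ exceeds $e^{n(\bar R_i-\delta)}$. The expected mass deleted tends to zero.

Now fix a value of $S$. Paths with no common codeword contribute independent terms. Pairs of paths sharing exactly $i\ge1$ codewords make up a fraction at most $e^{-n\bar R_i}$ of all pairs. The expected product of their remaining terms is at most

$$\mathrm E\big[\mathcal L_i^2\,\mathbf 1\{\mathcal L_i\le e^{n(\bar R_i-\delta)}\}\big]\le e^{n(\bar R_i-\delta)}.$$

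The truncated average thus has variance at most $Le^{-n\delta}$. Hence the expected total variation distance tends to zero.

*Decoder.* Consider the ideal experiment, averaged over codebooks. By the upper bound in (25), successive decoding recovers layers $1,\dots,i$ with probability tending to one whenever $g\ge x_i$.

The receiver adds the decoded source codewords and subtracts the decoded channel codewords. It then estimates the remainder of the source linearly from the first $n$ outputs. Its squared error per symbol converges in probability to $\tau_i-gc(x_i)^2/(1+gT_i)$. The same statement with $i=0$ covers $g<x_1$. Also $|X|^2/d\to1$ in probability.

These conclusions transfer to the actual experiment, and to some fixed sequence of codebooks, simultaneously at any finite set of SNRs. To meet the power constraint, scale $X$ by a constant slightly below one and send zero if its energy still exceeds $d$. Projecting the estimate onto the ball of radius $\sqrt{2n\tau_0}$ makes the errors uniformly integrable, so their means converge as well.

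Finally, refine the partition, let the scaling constant tend to one, and take a diagonal sequence over a dense set of SNRs. Since $D$ is nonincreasing and $D^\circ$ is continuous, the bound is uniform on bounded sets. ∎
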